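# On the Minimax Error of Decentralized Tracking with Time-Varying Curvature, and When ADMM Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately any decentralized algorithm can track the minimizer of a sum of convex functions whose strong convexity and smoothness come and go with a geometrically ergodic Markov chain. Let $\mu$ be the mean strong convexity constant and $L$ the harmonic mean of each node's smoothness constant. Let $B_x$ and $B_g$ bound the drift of the minimizer and of the local gradients at it. As $L/\mu\to\infty$ with $\mu\le B_g/B_x\le L$, the time-averaged mean square deviation
$$\tfrac{3\sqrt3}{4}\,\sigma^2B_xB_g\sqrt{L/\mu^3}$$
is achievable to leading order on every fixed connected graph. Here $\sigma^2$ is the value of a semidefinite program in the graph distances. This value is exactly minimax for constant curvature bounds and in the limit of slow switching. The lower bound is a worst case over all dimensions, and covers randomized algorithms with unlimited memory and bandwidth that query the current costs. Over-relaxed ADMM with tuned edge penalties approaches the limit on trees, grids and hypercubes. For constant curvature bounds, standard ADMM loses a factor of at least four on every graph, and on some graphs every time-invariant tuning loses an arbitrarily large factor.

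## I. Introduction

We consider $n$ nodes that must follow the solution of
$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_{ik}(x),\qquad k=1,2,\dots\tag{1}$$
Only node $i$ has access to the convex function $f_{ik}$, and there is one round of communication per time step.

Ling and Ribeiro [2] bounded the tracking error of the alternating direction method of multipliers (ADMM) under uniform curvature bounds. Maros and Jaldén [1] let the curvature be lost at random times. They chose ADMM because it converges for every step size, and showed that its mean square deviation stays finite if all nodes recurrently regain curvature together. Yuan, Xu and Ling [3] compared upper bounds for diffusion and gradient tracking.

These results do not say how well tracking can be done, what the loss of curvature costs, or whether ADMM is the right algorithm. The closest lower bounds that we know are those of [4], for centralized tracking with fixed curvature bounds, and [5], for static problems on specially constructed graphs. Both are tight only up to constant factors.

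We answer the three questions for ill-conditioned problems with slowly switching curvature, including the leading constant. The answer has three features.

- The error depends on the *product* of the primal and dual drifts.
- The curvature enters only through two means. It need never be present at all nodes at once.
- The network enters through a metric constant $\sigma^2$, which can be far smaller than the spectral-gap factor that governs standard ADMM.

The upper bound uses passivity and wave variables, which are established tools in optimization [6], [7]. The lower bound uses a solution whose unrevealed part is continually replenished, as in [4]. It hides that part in high dimension, as in [8], through a conjugate interpolation in the spirit of [9]. The new step is a duality between passive filters that respect the communication delays and Gaussian fields that hide information from every node.

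Section II formulates the problem. Section III states the results and reduces them to lemmas, which are proved in the appendices. Section IV gives examples and Section V concludes.

## II. Problem Formulation

The nodes form a connected undirected graph $\mathcal G$ with $n\ge2$, edge set $\mathcal E$ and distances $d_{ij}$. Each $f_{ik}:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. We fix solutions $x_k^\star$ and $g_{ik}^\star\in\partial f_{ik}(x_k^\star)$ with $\sum_ig_{ik}^\star=0$. The unit delay is $z$, and $\Delta=1-z$. We put $J=\mathbf 1\mathbf 1^T/n$ and $\Pi=I-J$. Matrices act blockwise on stacked node variables.

**Assumption 1 (Chain).** $\{\Theta_k\}_{k\in\mathbb Z}$ is a stationary, irreducible, aperiodic and geometrically ergodic Markov chain on a standard Borel space.

We use the following consequence [10]. There is $c_0>0$ such that, if changing $\Theta_l$ alone changes a function $\Phi$ of the path by at most $c_l$, then
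$$\mathbb P(|\Phi-\mathbb E\Phi|>t)\le2\exp\Big(-c_0t^2\Big/\sum_lc_l^2\Big).\tag{2}$$
It is stated there for finitely many coordinates, and passes to the convergent sums used below by taking limits.

**Assumption 2 (Curvature).** There are $u_{ik}=u_i(\Theta_k)$ and $v_{ik}=v_i(\Theta_k)$ in $[0,H]$ with
$$\frac1n\sum_i\mathbb Eu_{ik}=1,\qquad \mathbb Ev_{ik}=1\ \text{ for each }i.$$
The function $f_{ik}$ is $\mu u_{ik}$-strongly convex. When $v_{ik}>0$, its gradient is $(L/v_{ik})$-Lipschitz.

When $v_{ik}=0$, the cost may be nonsmooth or contain constraints. The *switching rate* is
$$\varsigma=\mathbb E\max_i\big(|\Delta u_{ik}|+|\Delta v_{ik}|\big).$$

**Assumption 3 (Bounded variations).** We have $x_0^\star=0$ and $g_0^\star=0$ (a warm start), and for all $k\ge1$,
$$\mathbb E\|\Delta x_k^\star\|^4\le B_x^4,\qquad \mathbb E\Big(\frac1n\sum_i\|\Delta g_{ik}^\star\|^2\Big)^2\le B_g^4 .$$

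An *instance* is a dimension $p$ and a random sequence of costs and solutions satisfying Assumptions 2 and 3. It may depend on the whole path of $\Theta$ and on further randomness.

**Definition 1 (Decentralized algorithm).** At time $k$, node $i$ makes adaptive oracle calls to its current cost $f_{ik}$. A call returns a value and subgradient, or a proximal point with any step size. The number of calls is bounded independently of $p$. The node then outputs $x_{ik}$ and sends arbitrary messages, which reach its neighbors before time $k+1$. Nodes may know the graph, all parameters and the whole path of $\Theta$, and may share a random seed.

We measure performance by
$$\mathrm{MSD}(\mathcal A)=\limsup_{N\to\infty}\ \sup_{\text{instances}}\ \frac1{nN}\sum_{k=1}^N\sum_i\mathbb E\|x_{ik}-x_k^\star\|^2,\qquad \mathrm{MSD}^\star=\inf_{\mathcal A}\mathrm{MSD}(\mathcal A).$$

**Algorithm 1 (Relaxed ADMM [11]).** Fix $\alpha\in(0,1)$, edge weights $w_{ij}=w_{ji}>0$ and $\rho>0$. Starting from $y_{ij,0}=0$, iterate
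$$x_{ik}=\arg\min_x\ f_{ik}(x)+\frac\rho2\sum_{j\sim i}w_{ij}\|x-y_{ij,k-1}\|^2,$$
$$y_{ij,k}=(1-\alpha)y_{ij,k-1}+\alpha(2x_{jk}-y_{ji,k-1}).$$
Standard ADMM is the case $\alpha=1/2$. The version in [1], [2] has equal weights.

**Definition 2 (Network constant).** A *kernel* is a cosine polynomial $Q(\omega)=\sum_{l\ge0}Q_l\cos l\omega$ with real symmetric $n\times n$ coefficients such that
$$Q(\omega)\succeq0\ \text{ for all }\omega,\qquad Q(0)=\mathbf 1\mathbf 1^T,\qquad (Q_l)_{ij}=0\ \text{ for }l>d_{ij}.$$
We set
$$\sigma^2=\max_Q\ -\frac{\mathbf 1^TQ''(0)\mathbf 1}{2n^2}.$$

Kernels have unit diagonal and form a compact set, and this is a finite semidefinite program.

Let $W$ and $D_w$ be the weighted adjacency and degree matrices, and let $\lambda_2$ denote the second smallest eigenvalue. Define
$$\tau^2(w)=\frac{\sum_{e\in\mathcal E}w_e}{n\,\lambda_2(D_w-W)},\qquad \tau^2=\inf_w\tau^2(w).$$
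Up to normalization, $1/\tau^2$ is Fiedler's absolute algebraic connectivity [12]. By [13], [14],
$$\tau^2=\max\Big\{\frac1n\sum_i\|\Phi_i-\bar\Phi\|^2:\ \Phi_i\in\mathbb R^n,\ \|\Phi_i-\Phi_j\|\le1\text{ on edges}\Big\}.\tag{3}$$

## III. Main Result and Proof

We fix the graph, the chain and the functions $u_i,v_i$. All limits are taken as
$$L/\mu\to\infty\quad\text{with}\quad \mu\le B_g/B_x\le L .$$
Put
$$U=\frac{3\sqrt3}{4}B_xB_g\sqrt{L/\mu^3}.$$

**Theorem 1.** Under Assumptions 1–3:

(a) $\limsup \mathrm{MSD}^\star/U\le\sigma^2$. This is approached by algorithms that take one proximal step per round and never observe $\Theta$.

(b) For every $\epsilon>0$ there is $\varsigma_0>0$, depending only on $\mathcal G$, $H$ and $\epsilon$, such that $\varsigma\le\varsigma_0$ implies $\liminf\mathrm{MSD}^\star/U\ge\sigma^2-\epsilon$.

In particular, $\mathrm{MSD}^\star/U\to\sigma^2$ when $\varsigma=0$.

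**Theorem 2.** Under Assumptions 1–3, Algorithm 1 with fixed $\alpha$ and $w$, and with
$$\rho^2=\frac{n\sqrt{\mu L}\,B_g}{\sqrt3\,B_x\,\lambda_2(D_w-W)\sum_ew_e},$$
satisfies $\limsup\mathrm{MSD}/U\le\tau^2(w)/\alpha^2$.

If $u_{ik}=v_{ik}=1$, no choice of $\rho$ improves this constant. In that case, no choice of $\alpha,w,\rho$ depending on $\mu,L,B_x,B_g$ gives a constant below $\tau^2$.

**Theorem 3.**

(a) On every connected graph, $\sigma^2\le\tau^2\le4\ln(2|\mathcal E|)\,\sigma^2$.

(b) On a tree, $\sigma^2=\tau^2=\min_y\frac1n\sum_id(i,y)^2$, where $y$ ranges over the vertices and the points of the edges. On a Cartesian product of trees, $\sigma^2=\tau^2$ is the sum of the constants of the factors.

(c) The ratio $\tau^2/\sigma^2$ is unbounded over graphs.

Theorem 3 is proved in Appendix E.

### A. Proof of Theorems 1 and 2

Rescaling the costs and the variable, we may assume that $\mu L=1$ and $U=3\sqrt3/4$. Then $\mu\to0$ and
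$$B_xB_g=\mu^2,\qquad \mu^{3/2}\le B_x,B_g\le\mu^{1/2}.\tag{4}$$
These units are used in all proofs.

Let $Y(z)=K/(1-z)+F(z)=\sum_{l\ge0}Y_lz^l$ be a real symmetric rational matrix, where $F$ has no pole in $|z|\le1$. Call $Y$ *admissible* if:

- (Y1) $K\succeq0$, $\ker K=\operatorname{span}\mathbf 1$, $F(1)\mathbf 1=0$, and $C:=-\mathbf 1^TF'(1)\mathbf 1/n>0$;
- (Y2) $(Y_l)_{ij}=0$ for $l<d_{ij}$;
- (Y3) for some $c>0$, $Y+Y^*\succeq c(\Pi+|1-z|^2I)$ whenever $|z|=1$, $z\ne1$.

Put $\vartheta(Y)=C/\lambda_2(K)$. An admissible filter defines the recursion
$$g_k+\rho\sum_{l\ge0}Y_lx_{k-l}=0,\qquad g_{ik}\in\partial f_{ik}(x_{ik}),\tag{5}$$
with zero initial conditions. The matrix $Y_0$ is diagonal by (Y2) and positive definite by Appendix B. Each node therefore solves (5) by one proximal step. By (Y2), the past iterates that it needs can be relayed to it in time.

Solving the updates of Algorithm 1 for $y_{ij}\pm y_{ji}$ gives (5) with
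$$Y=\frac12\left[\frac{1-z}{1+\beta z}(D_w+W)+\frac{1+\beta z}{1-z}(D_w-W)\right],\qquad\beta=2\alpha-1.\tag{6}$$
On the unit circle,
$$Y+Y^*=\frac{1-\beta}2\Big[D_w-W+\frac{|1-z|^2}{|1+\beta z|^2}(D_w+W)\Big].$$
Thus (6) is admissible. It has $K=\alpha(D_w-W)$ and $C=\sum_ew_e/(n\alpha)$, so $\vartheta=\tau^2(w)/\alpha^2$.

**Lemma 1.** For every $\epsilon>0$ there is an admissible $Y$ with $\vartheta(Y)\le\sigma^2+\epsilon$.

**Lemma 2.** For a fixed admissible $Y$ and $\rho^2=B_g/(\sqrt3\,C\lambda_2(K)B_x)$, recursion (5) has $\mathrm{MSD}\le(\vartheta(Y)+o(1))U$.

**Lemma 3.** Let $u_{ik}=v_{ik}=1$ and fix $\vartheta_0>0$. Uniformly over $\rho>0$ and admissible $Y$ with $\vartheta(Y)\ge\vartheta_0$, recursion (5) has $\mathrm{MSD}\ge(\vartheta_0-o(1))U$.

**Lemma 4.** Let $X,G,\epsilon>0$ with $X^2+G^2<2\sigma\sqrt{XG}$. There is $\varsigma_0>0$, depending only on $\mathcal G,H,X,G,\epsilon$, such that $\varsigma\le\varsigma_0$ implies $\liminf\mathrm{MSD}^\star\ge X^2-\epsilon$.

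Lemmas 1 and 2 give Theorem 1(a). Lemmas 2 and 3, applied to (6), give Theorem 2. The hypothesis of Lemma 4 holds whenever $G^2=X^2/3$ and $X^2<\frac{3\sqrt3}4\sigma^2$, which gives Theorem 1(b). ∎

The proofs of Lemmas 2 and 3 use the elementary relation
$$\max\{X^2:X^2+G^2\le c_1X+c_2G\}=\tfrac14\Big(c_1+\sqrt{c_1^2+c_2^2}\Big)^2\ge\tfrac{3\sqrt3}4c_1c_2\tag{7}$$
for $c_1,c_2>0$, with equality when $c_2=\sqrt3c_1$.

## IV. Examples

*The price of losing curvature.* In the model of [1], all costs are $\mu_{\mathcal C}$-strongly convex and $L_{\mathcal C}$-smooth on a set $\mathcal C$ of stationary probability $q$. Then $\mu=q\mu_{\mathcal C}$ and $L=L_{\mathcal C}/q$. In the slow switching limit, the losses multiply the leading-order minimax error by exactly $q^{-2}$.

*Specific graphs.* A path has $\sigma^2=(n^2-1)/12$, and the $m$-dimensional hypercube has $\sigma^2=m/4$. Two equal stars joined at their centers have $\sigma^2\le9/4$, while their unweighted Laplacian has $\lambda_2\le4/n$. On that graph, standard ADMM with equal weights has constant at least $n-1$.

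*Fast switching can be exploited.* Suppose that curvature is present only at multiples of the diameter $d$, with $u_{ik}=v_{ik}=d$ at those times, and let $B_g/B_x=\sqrt{\mu L}$. This periodic pattern lies outside Assumption 1. Sampling every $d$ steps leaves $U$ unchanged and makes the graph complete, where $\sigma^2\le1/4$ (Appendix E). Holding the output between samples adds only $o(U)$. So Theorem 1(a) gives the constant $1/4$ on every graph, and the two means alone do not determine the error under fast switching.

## V. Conclusion and Further Work

For ill-conditioned problems with slowly switching curvature, we determined the leading-order minimax tracking error on every network. Tuned ADMM approaches it on products of trees as $\alpha\uparrow1$, and is within a logarithmic factor on all graphs.

The exact constant under fast switching remains open. The lower bound also does not cover a fixed dimension, or algorithms that can query past costs.

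## Appendix A: Proof of Lemma 1

Let $\varpi=2-2\cos\omega$, and let $\operatorname{av}$ denote the average over the circle. Consider the cone of real symmetric cosine polynomials
$$V(\omega)=V_0+2\sum_{l\ge1}V_l\cos l\omega\succeq0,\qquad V(0)\mathbf 1=0.$$
Since $\operatorname{av}[(1-\cos l\omega)/\varpi]=l/2$,
$$C(V):=-\frac1n\sum_{l\ge1}l\,\mathbf 1^TV_l\mathbf 1=\frac1n\operatorname{av}\frac{\mathbf 1^TV\mathbf 1}{\varpi}\ge0 .$$

Let $\mathcal L(V)$ list the entries $(V_l)_{ij}$ with $i<j$ and $l<d_{ij}$. Every list occurs. Indeed, choose $(V_{d_{ij}})_{ij}$ so that $V_{ij}(0)=0$, which makes $V_{ij}$ divisible by $\varpi$. Then take $V_{ii}=t\varpi$ with $t$ large.

Hence $h(y)=\inf\{C(V):\mathcal L(V)=y\}$ is finite and sublinear. Let $y^0$ have all entries equal to $1/n$. There is a linear functional $\ell\le h$ with $\ell(y^0)=h(y^0)$. Write
$$\ell(\mathcal L(V))=-\frac1n\operatorname{av}\operatorname{tr}(VZ),$$
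where $Z$ is a symmetric cosine polynomial with $Z_{ii}=0$ and $\deg Z_{ij}<d_{ij}$.

Put $Q=\mathbf 1\mathbf 1^T+\varpi Z$. Test the inequality $\ell(\mathcal L(V))\le C(V)$ on $V=\varpi\psi\,\mathbf y\mathbf y^T$, where $\psi$ is any nonnegative cosine polynomial. This gives $\operatorname{av}(\psi\,\mathbf y^TQ\mathbf y)\ge0$, so $Q\succeq0$. Thus $Q$ is a kernel, and
$$h(y^0)=-\frac{\mathbf 1^TZ(0)\mathbf 1}{n^2}=-\frac{\mathbf 1^TQ''(0)\mathbf 1}{2n^2}\le\sigma^2 .$$

Choose $V$ with $\mathcal L(V)=y^0$ and $C(V)\le\sigma^2+\epsilon/2$, and set
$$Y=\frac12\,\frac{1+z}{1-z}\,\Pi+\frac12V_0+\sum_{l\ge1}V_lz^l .$$
The off-diagonal entries of $\Pi$ are $-1/n$, so (Y2) holds. Also $K=\Pi$, $F(1)\mathbf 1=0$, $C=C(V)$, and $Y+Y^*=V\succeq0$ on the circle. Adding a small multiple of (6) makes $Y$ admissible, keeps $K\succeq\Pi$, and increases $C$ by less than $\epsilon/2$. ∎

## Appendix B: Proof of Lemma 2

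Write $e_k=x_k-\mathbf 1x_k^\star$ and $h_k=g_k-g_k^\star$. The standard inequality for smooth strongly convex functions [15, Thm. 2.1.12], which reduces to strong monotonicity when $v_{ik}=0$, gives
$$(1+H^2\mu^2)\langle e_{ik},h_{ik}\rangle\ge\mu\big(u_{ik}\|e_{ik}\|^2+v_{ik}\|h_{ik}\|^2\big).\tag{8}$$

**Step 1: Wave variables.** Set $a=\sqrt\rho\,x+g/\sqrt\rho$ and $b=\sqrt\rho\,x-g/\sqrt\rho$. Then (5) reads $a=S(z)b$, where $S=2(I+Y)^{-1}-I$.

The matrix $Y-\frac12\frac{1+z}{1-z}K$ is analytic on the closed disc, and has the same Hermitian part as $Y$ on the circle. By (Y3) and Poisson's formula, $Y+Y^*\succ0$ in the open disc. Hence $Y_0\succ0$, $\|S(0)\|<1$, and $S$ is a stable rational contraction.

For $b=(I+Y)x$ on the circle,
$$\|b\|^2-\|Sb\|^2=2x^*(Y+Y^*)x,\qquad |1-z|\|b\|=O(\|\Pi x\|+|1-z|\|x\|).$$
So (Y3) gives $I-S^*S\succeq c'|1-z|^2I$ for some $c'>0$.

Now expand $(I+Y)^{-1}=Z_0+(1-z)Z_1+\cdots$. Matching powers and using (Y1) gives $Z_0=J$, $\Pi Z_1=K^+$ and $JZ_1=-CJ$. With $R=J-\Pi$,
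$$S(z)=R+2(1-z)(K^+-CJ)+O(|1-z|^2).\tag{9}$$

Define $a^\star,b^\star$ from the solution in the same way, so that $a^\star=Rb^\star$. Put $\tilde a=a-a^\star$, $\tilde b=b-b^\star$ and $\delta_k=\Delta b_k^\star$. Then $\|\tilde a_k\|^2-\|\tilde b_k\|^2=4\langle e_k,h_k\rangle$.

**Step 2: A storage function.** Take a stable controllable realization $s_k=\mathsf As_{k-1}+\mathsf Bb_k$ in which $(a_k,b_k)$ is a linear function of $s_k$. Put
$$\mathsf E=(I-\mathsf A)^{-1}\mathsf B,\qquad o_k=s_{k-1}-\mathsf Eb_k.$$
Then $s_k-\mathsf Eb_k=\mathsf Ao_k$ and $\Delta s_k=(\mathsf A-I)o_k$. So $\Delta a_k$, $\Delta b_k$ and $a_k-Rb_k$ are all $O(\|o_k\|)$. Since $a-Rb=2(\sqrt\rho\,\Pi e+Jh/\sqrt\rho)$,
$$\sqrt\rho\|\Pi e_k\|+\frac{\|Jh_k\|}{\sqrt\rho}=O(\|o_k\|),\qquad \sqrt\rho\|\Delta e_k\|+\frac{\|\Delta h_k\|}{\sqrt\rho}=O(\|o_k\|+\|\delta_k\|).\tag{10}$$

The transfer function from $b$ to $o$ vanishes at $z=1$. Hence $\|a\|^2+c\|o\|^2\le\|b\|^2$ at every frequency, for some $c>0$. For a controllable system, the Kalman–Yakubovich–Popov lemma [16] turns this into a symmetric $\mathsf P$ such that, for all states and inputs,
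$$\|s_k\|_{\mathsf P}^2+\|a_k\|^2+c\|o_k\|^2\le\|s_{k-1}\|_{\mathsf P}^2+\|b_k\|^2 .\tag{11}$$
Taking $b_k=0$ and using stability shows that $\mathsf P\succ0$.

Equality holds in (11) when $o_k=0$, so these pairs lie in the kernel of the nonnegative form defined by (11). Polarizing gives $\mathsf E^T\mathsf P\Delta s_k=b_k-Ra_k$. Comparison with (9) then yields
$$\mathsf E^T\mathsf P\mathsf E=2(CJ+K^+).$$

Let $V_k=\|s_k-\mathsf Eb_k^\star\|_{\mathsf P}$. Applying (11) to the pair $(s_{k-1}-\mathsf Eb_k^\star,\tilde b_k)$ gives
$$V_k^2+4\langle e_k,h_k\rangle+c\|o_k\|^2\le\|s_{k-1}-\mathsf Eb_k^\star\|_{\mathsf P}^2\le\big(V_{k-1}+O(\|\delta_k\|)\big)^2.\tag{12}$$
The middle term is at most $V_{k-1}^2-2\langle o_k+\mathsf E\tilde b_k,\mathsf P\mathsf E\delta_k\rangle$. Using (10) and Young's inequality,
$$\begin{aligned}V_k^2+4\langle e_k,h_k\rangle+\tfrac c2\|o_k\|^2\le{}&V_{k-1}^2-4\rho C\langle e_k,\mathbf 1\Delta x_k^\star\rangle\\&-\tfrac4\rho\langle h_k,K^+\Delta g_k^\star\rangle+O(\|\delta_k\|^2).\end{aligned}\tag{13}$$

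We also have
$$V_k=O(\|\tilde b_k\|+\|o_k\|),\qquad \|\tilde a_k\|+\|\tilde b_k\|=O(V_{k-1}+\|\delta_k\|).\tag{14}$$
The second bound follows from $\|\tilde b_k\|\le\|\tilde a_k\|\le\|S(0)\|\|\tilde b_k\|+O(V_{k-1}+\|\delta_k\|)$.

**Step 3: Averaging the curvature.** By (4) and the choice of $\rho$,
$$\mu(\rho+1/\rho)=O(\sqrt\mu),\qquad \mathbb E\|\delta_k\|^2=o(\mu).$$
Divide time into blocks of length $T=\lceil\mu^{-1/8}\rceil$. Call a block *good* if the block averages of $\frac1n\sum_iu_{ik}$ and of each $v_{ik}$ are at least $1-T^{-1/4}$. By (2), the probability of a bad block decays faster than any power of $\mu$.

On a block with first time $k_1$, compare $(e_k,h_k)$ with the constant sequence $(Je_{k_1},h_{k_1})$. By (10), their summed squared distance, multiplied by $\mu$, is
$$O(T^2\sqrt\mu)\sum\big(\|o_k\|^2+\|\delta_k\|^2\big),$$
and $T^2\sqrt\mu\to0$. On a good block, inserting the weights $u_{ik},v_{ik}$ keeps at least a fraction $1-T^{-1/4}$ of the squared norm of that constant sequence. The weights are bounded by $H$. So the triangle inequality and (8) give, on good blocks,
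$$\mu\sum\big(\|e_k\|^2+\|h_k\|^2\big)\le(1+o(1))\sum\langle e_k,h_k\rangle+o(1)\sum\big(\|o_k\|^2+\|\delta_k\|^2\big).\tag{15}$$

**Step 4: Bad blocks.** For a block, let $\Sigma=\sum\|\delta_k\|$ and $\mathcal D=\sum(4\langle e_k,h_k\rangle+c\|o_k\|^2)$. Iterating (12) gives
$$V_{\rm end}^2+\mathcal D\le(V_{\rm start}+O(\Sigma))^2.$$
On a good block, (14) and (15) give $V_{\rm end}^2\le\mu^{-2}(\mathcal D+\Sigma^2)$ for small $\mu$. Hence
$$V_{\rm end}\le(1+\mu^2)^{-1/2}V_{\rm start}+O(\Sigma).$$
On any block, the same bound holds without the contraction factor.

By (2), more than half of $r$ consecutive blocks are bad with probability at most $2e^{-c_0r/(16T)}$. Unroll the recursion and apply Hölder's inequality with $\frac13=\frac14+\frac1{12}$. Together with Assumption 3 and (14), this bounds the $L^3$ norms of $e_k$ and $h_k$ by a power of $1/\mu$, uniformly in $k$. A second application of Hölder's inequality shows that bad blocks contribute $o(1)$ to the mean squares of $e_k$ and $h_k$.

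**Step 5: Conclusion.** We may round $N$ up to a multiple of $T$. Let $X^2$ and $G^2$ be the averages of $\mathbb E\|e_{ik}\|^2$ and $\mathbb E\|h_{ik}\|^2$ over $i$ and $k\le N$. Sum (13) from $V_0=0$, and use (15) and Cauchy–Schwarz. Uniformly in $N$ and the instance,
$$X^2+G^2\le(1+o(1))(c_1X+c_2G)+o(1),\qquad c_1=\frac{\rho CB_x}\mu,\quad c_2=\frac{B_g}{\rho\lambda_2(K)\mu}.\tag{16}$$
Here $c_1c_2=\vartheta(Y)$ and $c_2=\sqrt3c_1$. Now apply (7). ∎

## Appendix C: Proof of Lemma 3

Absorb $\rho$ into $Y$, and define $c_1,c_2$ by (16). Let $X_0^2=\frac{3\sqrt3}4\vartheta_0$ and $\bar c_j=\min(c_j,2X_0)$. By (7), the rightmost point of the circle $X^2+G^2=\bar c_1X+\bar c_2G$ has abscissa at least $X_0$. Let $(X,G)$ be that point multiplied by a fixed $\theta\in(0,1)$. Then
$$\bar c_1X+\bar c_2G-X^2-G^2\ge\theta(1-\theta)X_0^2 .$$

Take $p=2$ with orthonormal basis $\mathbf i,\mathbf j$. Let $\phi$ be a $\lambda_2$-eigenvector of $K$ with $\sum_i\phi_i^2=n$. Set
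$$x_k^\star=k\frac{\bar c_1}{c_1}B_x\mathbf i,\qquad g_{ik}^\star=k\frac{\bar c_2}{c_2}B_g\phi_i\mathbf j,$$
$$e_i=-X\mathbf i-\mu\bar c_2\phi_i\mathbf j,\qquad h_i=-\mu(\bar c_1+t_i)\mathbf i-G\phi_i\mathbf j .$$
Choose bounded $t_i$ with zero sum so that $X(\bar c_1+t_i)+\bar c_2G\phi_i^2-X^2-G^2\phi_i^2$ does not depend on $i$.

For small $\mu$ we then have $\langle e_i,h_i\rangle>\mu(\|e_i\|^2+\|h_i\|^2)$. With $r_i=h_i-\mu e_i$, the matrix
$$H_i=\mu I+r_ir_i^T/\langle r_i,e_i\rangle$$
therefore has spectrum in $[\mu,L]$, and it maps $e_i$ to $h_i$. Let $f_{ik}$ be the quadratic with Hessian $H_i$ and gradient $g_{ik}^\star$ at $x_k^\star$.

The errors satisfy
$$\tilde a=S\tilde b+\frac{S-R}{1-z}\,\delta,\qquad \tilde b=\Gamma\tilde a,$$
with a constant matrix $\Gamma$ of norm less than one and a constant input $\delta$. So they converge to the unique steady state. By (9), this state is determined by
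$$Jh+\Pi e=-C\mathbf 1\Delta x^\star-K^+\Delta g^\star,\qquad h_i=H_ie_i.$$
The vectors above solve these equations. Hence $\mathrm{MSD}\ge X^2\ge\theta^2X_0^2$. Let $\theta\uparrow1$. ∎

## Appendix D: Proof of Lemma 4

Choose $\theta<1$ and $\chi>0$ with
$$X^2+G^2+2\chi\le2\theta\sigma\sqrt{XG}.$$
We will take $\delta>0$ small, then $\varsigma$ small, and then let $\mu\to0$. Constants in $O(\cdot)$ do not depend on $\delta$, $\mu$ or the chain. Until Step 5, variables are scalar Gaussians, and norms and inner products are those of $L^2$ conditionally on $\Theta$.

**Step 1: A Gaussian field.** Let $Q$ be an optimal kernel. By the matrix Fejér–Riesz theorem [17], $Q(\omega)=\Psi(e^{i\omega})\Psi(e^{i\omega})^*$ for a matrix polynomial $\Psi$ of degree at most some $D\ge1$. Placing the real and imaginary parts of its coefficients side by side, we may take $\Psi$ real.

Let $\Psi_i$ be its rows. Expanding $Q$ at $0$ shows that all $\Psi_i(1)$ equal one unit vector $\psi$, and that
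$$\langle\Psi_i'(1)-\Psi_j'(1),\psi\rangle=0,\qquad\|\Psi_i'(1)-\Psi_j'(1)\|^2=-Q_{ij}''(0).\tag{17}$$

Let $\mathbf n(t)$ be vector Gaussian white noise, and let $\zeta(t)$ be independent scalar white noise. Put
$$\xi_i=\Psi_i(z)\mathbf n,\qquad\bar\xi=\frac1n\sum_i\xi_i,\qquad\eta_i=\frac{\Psi_i(z)-\bar\Psi(z)}{1-z}\,\mathbf n ,$$
where $\bar\Psi$ is the average row. These are finite moving averages, with $\xi_i-\bar\xi=\Delta\eta_i$ and $\sum_i\eta_i=0$. By (17),
$$\sum_t\langle\eta_i(t),\eta_i(0)\rangle=\sigma^2\nu_i\ \text{ with }\ \frac1n\sum_i\nu_i=1,\qquad\sum_t\langle\bar\xi(t),\eta_i(0)\rangle=0.\tag{18}$$

Let $\mathcal H_{ik}$ be the closed span of

- $\xi_j(t)$ for all $j$ and $t\le k-d_{ij}$,
- the entries of $\mathbf n(t)$ for $t\le k-D$,
- $\zeta(t)$ for $t\le k$.

By the triangle inequality, $\mathcal H_{jl}\subset\mathcal H_{ik}$ whenever $l\le k-d_{ij}$. The degree condition on $Q$ makes $\xi_i(t)$ orthogonal to $\mathcal H_{ik}$ for $t>k$. Also, $\eta_i(t)$ belongs to $\mathcal H_{ik}$ for $t\le k-D$, and is orthogonal to it for $t\ge k+D$.

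**Step 2: Matching the curvature.** Define the envelope
$$y_{ik}=\chi+\max_l\{X^2u_{il}+G^2\nu_iv_{il}-\delta|l-k|\}.$$
It lies between $\chi$ and $O(1)$, is $\delta$-Lipschitz in $k$, and involves only $|l-k|=O(1/\delta)$. Hence, for small $\varsigma$,
$$\bar y:=\mathbb E\frac1n\sum_iy_{ik}\le X^2+G^2+\chi+O(\varsigma/\delta)\le2\theta\sigma\sqrt{XG}.$$
Put
$$A_t^2=\frac1{n\bar y}\sum_iy_{it},\qquad r_i(t)=\frac{y_{it}}{\bar y}-\nu_iA_t^2.$$
Then $\mathbb EA_t^2=1$ and $\sum_ir_i(t)=0$. Both sequences have increments $O(\delta)$.

Let $\epsilon_1=\theta B_x/X$ and $\epsilon_2=\theta B_g/G$. For small $\mu$ they are below $\delta^2$. Define
$$\varphi_j(t)=\sqrt{2\epsilon_j}\times\begin{cases}e^{-\epsilon_jt},&t\ge0,\\ e^{\epsilon_j^2t},&t<0,\end{cases}$$
$$a_k(t)=XA_t\varphi_1(t-k),\qquad b_k(t)=\frac G\sigma A_t\varphi_2(t-k).$$
The candidate solution is
$$\mathsf x_k=\sum_ta_k(t)\big(\bar\xi(t)+\sqrt\delta\,\zeta(t)\big),\qquad \mathsf g_{ik}=\sum_tb_k(t)\Big(-\eta_i(t)+\frac{\beta_i(t)}{\sqrt\delta}\zeta(t)\Big),$$
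where
$$\beta_i(t)=\sum_l\frac{A_l}{A_t}e^{-\epsilon_2(l-t)}\langle\bar\xi(t),\eta_i(l)\rangle+\sigma^2\,\frac{e^{\epsilon_1+\epsilon_2}r_i(t-1)-r_i(t)}{A_t^2}.$$
By (18), $\beta_i(t)=O(\delta)$. Also $\sum_i\beta_i(t)=0$, so $\sum_i\mathsf g_{ik}=0$.

**Step 3: The hidden inner product.** Fix $i,k$. Let $\mathsf x^\perp$ and $\mathsf g^\perp$ be the components of $\mathsf x_k$ and $\mathsf g_{ik}$ orthogonal to $\mathcal H_{ik}$. Summation by parts gives
$$\sum_ta_k(t)\bar\xi(t)=\sum_ta_k(t)\xi_i(t)+\sum_t\big(a_k(t+1)-a_k(t)\big)\eta_i(t).$$
Project using Step 1, and sum by parts again over $t>k$:
$$\mathsf x^\perp=\sum_{t>k}a_k(t)\big(\bar\xi(t)+\sqrt\delta\,\zeta(t)\big)-a_k(k+1)\eta_i(k)+\mathsf r.\tag{19}$$
The remainder $\mathsf r$ comes from the terms with $|t-k|<D$. It has norm $O(\delta\varphi_1(0))$ and involves only $\mathbf n(t)$ with $|t-k|\le2D$.

Let $\Lambda=(XG/\sigma)\varphi_1(0)\varphi_2(0)$. By (4),
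$$\sigma^2\Lambda=2\theta\sigma\sqrt{XG}\,\mu\ge\bar y\mu.$$
Now pair (19) with $\mathsf g_{ik}$.

- In the sum over $t>k$, the first term of $\beta_i$ cancels the covariance of $\bar\xi$ and $\eta_i$. The cancellation is exact for $t\ge k+D$, and the other terms leave $O(\delta\Lambda)$.
- The second term of $\beta_i$ telescopes to $\sigma^2\Lambda r_i(k)$.
- By (18), the term in $\eta_i(k)$ gives $\sigma^2\Lambda\nu_iA_k^2+O(\delta\Lambda)$.
- The remainder gives $O(\delta\Lambda)$.

Therefore
$$\langle\mathsf x^\perp,\mathsf g^\perp\rangle=\sigma^2\Lambda\big(y_{ik}/\bar y+O(\delta)\big)\ge\mu\big(y_{ik}-O(\delta)\big).\tag{20}$$

**Step 4: Norms and drifts.** Call $k$ *regular* if
$$\Big|\sum_{t>k}A_t^2\varphi_j(t-k)^2-1\Big|\le\delta\quad\text{for }j=1,2.$$
These sums have mean $1+o(1)$. For fixed $\delta$, their squared bounded differences sum to a constant times $\epsilon_j$. By (2) and (4), the probability that $k$ is irregular decays faster than any power of $\mu$.

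For a moving average $P(z)\mathbf n$, the polynomial $P(z)-P(1)$ is divisible by $1-z$. So
$$\Big\|\sum_tc(t)(P(z)\mathbf n)(t)\Big\|=\|P(1)\|\,\|c\|_2+O(\|\Delta c\|_2).$$
Apply this to (19), to the terms $t>k-D$ of $\mathsf g_{ik}$, and to the time differences. For the latter, note that $\varphi_j(t)-\varphi_j(t+1)=(1-e^{-\epsilon_j})\varphi_j(t)$ for $t\ge0$, while the squared differences for $t<0$ sum to $O(\epsilon_j^3)$. At regular times this gives
$$\|\mathsf x^\perp\|^2=X^2+O(\delta),\qquad\|\mathsf g^\perp\|^2\le G^2\nu_i+O(\delta),$$
$$\|\Delta\mathsf x_k\|^2\le(\theta^2+O(\delta))B_x^2,\qquad\frac1n\sum_i\|\Delta\mathsf g_{ik}\|^2\le(\theta^2+O(\delta))B_g^2 .$$

Put $\mu'=\mu(u_{ik}+\delta)$ and $L'=L/(v_{ik}+\delta)$. For small $\delta$, the slack $\chi$ in $y_{ik}$ and (20) give
$$\langle\mathsf x^\perp,\mathsf g^\perp\rangle>\mu'\|\mathsf x^\perp\|^2+\|\mathsf g^\perp\|^2/L'.\tag{21}$$

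Finally, multiply $\mathsf x_k$ and $\mathsf g_{ik}$ by
$$m_k=\min\big\{1,\ \mu^3\operatorname{dist}(k,\{l:\ l\le0\text{ or }l\text{ irregular}\})\big\}.$$
Since $\|\mathsf x_k\|+\|\mathsf g_{ik}\|=O(\mu^{-3/4})$, this adds $o(\mu^{3/2})$ to the drifts. They thus remain below a fixed fraction of $B_x$ and $B_g$ at all times. Inequality (21) persists whenever $m_k>0$. Moreover $\mathbb P(m_k=1)\to1$, uniformly in $k>\mu^{-3}$.

**Step 5: The costs.** Take $p$ independent copies of all Gaussian variables, scaled by $p^{-1/2}$. They define $x_k^\star$ and $g_{ik}^\star$ in $\mathbb R^p$. Fourth moments of the drifts are at most $1+2/p$ times their squared second moments, so Assumption 3 holds for large $p$.

When $m_k=0$, take $f_{ik}=\frac12\|\cdot\|^2$. Otherwise let $e,h\in\mathbb R^p$ be the hidden components, and put
$$\hat x=x_k^\star-e,\qquad \hat g=g_{ik}^\star-h,\qquad M=L'-\mu',\qquad r=h-\mu'e .$$
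For $\lambda>0$, let
$$\gamma=\langle e,r\rangle-(1+\lambda/2)\|r\|^2/M.$$
Since $M\langle e,r\rangle-\|r\|^2=\langle h-\mu'e,L'e-h\rangle$, inequality (21) lets us choose $\lambda$, depending only on $\Theta,i,k$, so that $\gamma$ has a positive limit as $p\to\infty$. Define
$$\Phi_1(s)=\frac{(1+\lambda)\|s\|^2}{2M},\qquad\Phi_2(s)=\Phi_1(r)+\langle e,s-r\rangle+\frac{\|s-r\|^2}{2M},$$
$$f_{ik}(\hat x+y)=\frac{\mu'}2\|y\|^2+\big(\max(\Phi_1,\Phi_2)\big)^*(y)+\langle\hat g,y\rangle .$$
The maximum is $(1/M)$-strongly convex, so $f_{ik}$ is $\mu'$-strongly convex and $L'$-smooth. Since $\Phi_2$ is active at $r$, we have $\nabla f_{ik}(x_k^\star)=g_{ik}^\star$. This is therefore an instance.

Let the *decoy* $\hat f_{ik}$ be the quadratic obtained by omitting $\Phi_2$. When $m_k=0$, let it equal $f_{ik}$. Given $\Theta$, the decoy depends only on the copies of $\mathcal H_{ik}$. We have
$$\Phi_1(s)-\Phi_2(s)=\frac{\lambda\|s\|^2}{2M}-\langle e-r/M,s\rangle+\gamma .$$
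So if $\gamma>0$, then $f_{ik}=\hat f_{ik}$ near $\hat x+y$ whenever $y=0$ or
$$|\langle e-r/M,y\rangle|<\sqrt{2\lambda\gamma/M}\,\|y\|.\tag{22}$$

**Step 6: Indistinguishability.** Fix an algorithm and a horizon $N$, and condition on $\Theta$ and the seed. Run the algorithm on the decoys. By the nesting of the spaces, all query points, proximal answers and outputs of node $i$ at time $k$ are functions of the copies of $\mathcal H_{ik}$.

The pair $(e,h)$ is independent of those copies. Its inner products with any unit vector determined by them therefore tend to zero in probability as $p\to\infty$. The number of calls is bounded independently of $p$. So with probability tending to one, (22) holds at every query point and proximal answer other than $\hat x$.

On that event, values and gradients agree for the true costs and the decoys. Proximal answers agree too, because their optimality condition is local. The two runs thus coincide up to time $N$.

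In the decoy run, $\|x_{ik}-x_k^\star\|^2$ is at least $\|e\|^2$ minus the squared component of $e$ along $x_{ik}-\hat x$. When $m_k=1$, this tends to $X^2+O(\delta)$. Fatou's lemma gives
$$\mathrm{MSD}^\star\ge X^2-O(\delta)-o(1).$$
Taking $\delta$ small proves the lemma. ∎

## Appendix E: Proof of Theorem 3

(a) For an edge, $Q_{ij}=1-t(1-\cos\omega)$ with $0\le t\le1$. By (17), the vectors $\Psi_i'(1)$ are feasible in (3) and have variance $\sigma^2$. So $\sigma^2\le\tau^2$.

For an integer-valued 1-Lipschitz function $\phi$ on the nodes, $Q_{ij}=\cos\omega(\phi_i-\phi_j)$ is a kernel with value $\operatorname{Var}\phi$. The polytope of 1-Lipschitz functions vanishing at a fixed node has integer vertices, and the variance is convex. Hence $\sigma^2\ge\operatorname{Var}\phi$ for every real 1-Lipschitz $\phi$; that is, $\sigma^2$ dominates the spread constant of [18].

Now use Gaussian projection, as in [19]. Let $\phi_i$ be the inner product of an optimizer $\Phi_i$ of (3) with a standard Gaussian vector. Then
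$$\tau^2=\mathbb E\operatorname{Var}\phi\le\sigma^2\,\mathbb E\max_{i\sim j}(\phi_i-\phi_j)^2\le4\ln(2|\mathcal E|)\,\sigma^2.$$
The last step uses $\mathbb Ee^{Z^2/4}\le\sqrt2$ for a centered Gaussian $Z$ of variance at most one.

(b) The formula for $\tau^2$ is Fiedler's [12]; we include its short proof. Let $y$ be optimal and put $r_i=d(i,y)$. Extending an embedding linearly along the edges shows that $\tau^2\le\frac1n\sum_ir_i^2$.

For each branch $B$ at $y$, let $m_B=\sum_{i\in B}r_i$. By optimality of $y$, no $m_B$ exceeds the sum of the others. So there are planar unit vectors $\mathbf t_B$ with $\sum_Bm_B\mathbf t_B=0$. If $y$ lies inside an edge, the two vectors are opposite. Let $\mathbf t_i$ be the vector of the branch containing $i$, chosen arbitrarily if $i=y$. Then
$$Q_{ij}=\cos\omega r_i\cos\omega r_j+\langle\mathbf t_i,\mathbf t_j\rangle\sin\omega r_i\sin\omega r_j$$
is a kernel with value $\frac1n\sum_ir_i^2$. With (a), this settles trees.

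Under Cartesian products, $\sigma^2$ is superadditive, by taking Kronecker products of kernels. The constant $\tau^2$ is subadditive, by (3) and tensorization of the variance. This settles products.

(c) For any kernel, let $\bar Q_l=\mathbf 1^TQ_l\mathbf 1/n^2$. The value of the kernel is $\frac12\sum_ll^2\bar Q_l$. The conditions at $\omega=0$ and $\omega=\pi$ give
$$\sum_l\bar Q_l=1,\qquad \sum_l(-1)^l\bar Q_l\ge0.\tag{23}$$
On a complete graph, (23) yields $\bar Q_1\le1/2$, so $\sigma^2\le1/4$.

Fix an integer $q\ge2$, and let $m\to\infty$ through multiples of $q$. Join two points of $\{0,1\}^m$ when their Hamming distance is at most $m/q$. This graph has diameter $q$. The embedding $x\mapsto x\sqrt{q/m}$ shows that $\tau^2\ge q/4$.

Take an optimal kernel. Let $P_l(\varrho)$ be the mean of $(Q_l)_{xy}$ over $\varrho$-correlated uniform points $x,y$. By the Walsh expansion, the corresponding mean of the correlation matrix $Q(\omega)$ is a polynomial in $\varrho$ with nonnegative coefficients summing to one. Hence $|P_l|\le2$ on the complex unit disc.

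For $\varrho\in[1-1/q,1]$, the points are equal or adjacent with probability tending to one. So $P_l(\varrho)\to0$ on this interval for every $l\ge2$. Vitali's theorem gives $\bar Q_l=P_l(0)\to0$ for these $l$. By (23), $\sigma^2\le1/4+o(1)$, and therefore $\tau^2/\sigma^2\ge q-o(1)$. ∎

## References

[1] M. Maros and J. Jaldén, "On decentralized tracking with ADMM for problems with time-varying curvature," arXiv:1903.06492, 2019.

[2] Q. Ling and A. Ribeiro, "Decentralized dynamic optimization through the alternating direction method of multipliers," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[3] K. Yuan, W. Xu and Q. Ling, "Can primal methods outperform primal-dual methods in decentralized dynamic optimization?" arXiv:2003.00816, 2020.

[4] L. Madden, S. Becker and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *Proc. ICML*, 2017.

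[6] T. Hatanaka, N. Chopra, T. Ishizaki and N. Li, "Passivity-based distributed optimization with communication delays using PI consensus algorithm," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[7] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[8] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *Proc. NeurIPS*, 2016.

[9] A. Taylor, J. Hendrickx and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[10] J. Dedecker and S. Gouëzel, "Subgaussian concentration inequalities for geometrically ergodic Markov chains," *Electron. Commun. Probab.*, vol. 20, 2015.

[11] N. Bastianello, R. Carli, L. Schenato and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence," *IEEE Trans. Autom. Control*, vol. 66, 2021.

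[12] M. Fiedler, "Absolute algebraic connectivity of trees," *Linear Multilinear Algebra*, vol. 26, 1990.

[13] F. Göring, C. Helmberg and M. Wappler, "Embedded in the shadow of the separator," *SIAM J. Optim.*, vol. 19, 2008.

[14] J. Sun, S. Boyd, L. Xiao and P. Diaconis, "The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem," *SIAM Rev.*, vol. 48, 2006.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, 1996.

[17] M. Dritschel and J. Rovnyak, "The operator Fejér–Riesz theorem," in *A Glimpse at Hilbert Space Operators*. Birkhäuser, 2010.

[18] N. Alon, R. Boppana and J. Spencer, "An asymptotic isoperimetric inequality," *Geom. Funct. Anal.*, vol. 8, 1998.

[19] M. Farhadi, A. Louis and P. Tetali, "On the complexity of $\lambda_\infty$, vertex expansion, and spread constant of trees," arXiv:2003.05582, 2020.
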